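# Sample Paths of Integral Gaussian Processes via Bessel's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral Gaussian process (IGP) is obtained by applying the $p$-th power of the integral operator of a kernel $\kappa$ to a Gaussian process. Tan and Mukherjee showed that its sample paths lie in the reproducing kernel Hilbert space (RKHS) of $\kappa$ when the power kernel $\kappa_{2p-1}$ is of trace class. We prove this theorem in a few lines from the Riesz representation theorem and Bessel's inequality. The proof treats one path at a time and uses neither Mercer's theorem nor any property of Gaussian measures. It also shows that the condition on $\kappa_{2p-1}$ can be removed, so the conclusion holds for every $p\ge 1/2$.

## 1 Introduction

A Gaussian process (GP) with covariance kernel $\kappa$ is a common prior in non-parametric regression, but it is not a prior on the RKHS $\mathcal H_\kappa$. When this space is infinite dimensional, the sample paths fall outside it with probability one (Kallianpur, 1970; Driscoll, 1973). To obtain a prior on $\mathcal H_\kappa$, Pillai et al. (2007) smoothed a process $\nu$ by the integral operator

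$$
(\mathscr K\nu)(x)=\int_{\mathcal X}\kappa(x,z)\,\nu(z)\,d\mu(z). \tag{1}
$$

Tan and Mukherjee (2018) enlarged the class of realizable functions by using $\mathscr K^p\nu$ with $1/2\le p\le 1$. Their main theorem (Theorem 1, restated and proved as Theorem 3) says that $\mathscr K^p\nu\in\mathcal H_\kappa$ almost surely if the eigenvalues of $\mathscr K$ satisfy $\sum_i\lambda_i^{2p-1}<\infty$.

Their proof, the only one we know of in the literature, works with the law of the process. It places the mean in $\mathcal H_\kappa$ by Mercer's representation, majorizes the covariance by an auxiliary kernel, and applies the inclusion theorem of Aronszajn (1950). It then computes the trace of a dominance operator and invokes the nuclear dominance theorem of Lukić and Beder (2001). Nuclear dominance is also the tool in Flaxman et al. (2016), Karvonen (2023) and Steinwart (2024), and it was extended to Banach spaces by Karvonen and Sørensen (2026).

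We observe that the series defining an IGP is already an orthogonal series in $\mathcal H_\kappa$, so it suffices to add up its squared coefficients. This gives two contributions:

1. We give a self-contained proof of the theorem. It needs no Mercer expansion, auxiliary RKHS or dominance operator, and it does not treat the mean separately.

2. The same proof gives a stronger statement. The condition $\sum_i\lambda_i^{2p-1}<\infty$, the Gaussianity of $\nu$ and the continuity of $\kappa$ can all be dropped. In particular we cover $p=1/2$, where that condition always fails.

The ingredients are classical. For a Mercer kernel, $\mathscr K^{1/2}$ is known to map $\mathcal L^2$ onto $\mathcal H_\kappa$ (Cucker and Smale, 2002, Chapter III), and part (a) of our theorem can be deduced from that fact. We need only its elementary half, namely that the scaled eigenfunctions are orthonormal in $\mathcal H_\kappa$. This half is part of Lemma 2.12 of Steinwart and Scovel (2012), and we prove it by the standard duality argument. Testing RKHS membership through random series coefficients appears in Wahba (1990) and Kanagawa et al. (2018, Section 4). The closest earlier method is that of Steinwart (2019), who develops this idea for the Karhunen–Loève expansion of a process. Finally, Tan and Mukherjee themselves apply to the mean of the IGP the estimate that we apply to each path.

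### 1.1 Outline of the Paper

Section 2 defines the IGP, states the theorem and gives examples. It also describes a white-noise variant for which the trace condition is necessary. Section 3 recalls the definition of an RKHS and gives the proofs, with the proof of the theorem in Section 3.2. Section 4 concludes.

### 1.2 Notation

We write $\mathcal L^2$ for the real space $\mathcal L^2(\mathcal X,\mathcal B,\mu)$. Inner products and norms carry the name of their space as a subscript. Random variables are defined on a complete probability space $(\Omega,\mathcal F,P)$. Sums over $i$ run from $1$ to $\infty$.

## 2 Integral Gaussian Processes

Let $\mu$ be a finite measure on $(\mathcal X,\mathcal B)$. Let $\kappa$ be a measurable, symmetric, positive semidefinite kernel of trace class:

$$
\tau:=\int_{\mathcal X}\kappa(x,x)\,d\mu(x)<\infty. \tag{2}
$$

Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be the positive eigenvalues of $\mathscr K$. The eigenfunctions $e_i$ are orthonormal in $\mathcal L^2$, and their pointwise values are fixed as usual by

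$$
\int_{\mathcal X}\kappa(x,z)\,e_i(z)\,d\mu(z)=\lambda_i e_i(x),\qquad x\in\mathcal X. \tag{3}
$$

Tan and Mukherjee write the trace class assumption as $\sum_i\lambda_i<\infty$, and in their setting this sum equals $\tau$. Our theorem does not depend on that identity, since Section 3.3 shows that (2) can be weakened to boundedness of $\mathscr K$.

The power kernel $\kappa_q(x,z)=\sum_i\lambda_i^qe_i(x)e_i(z)$ is said to be of trace class when $\sum_i\lambda_i^q<\infty$. For $p\ge1/2$ and real random variables $\varphi_i$, consider the series

$$
f(x)=\sum_i\lambda_i^p\,\varphi_i\,e_i(x). \tag{4}
$$

The IGP $f=\mathscr K^p\nu$ is by definition the series (4) with $\varphi_i=\langle\nu,e_i\rangle_{\mathcal L^2}$, where $\nu$ is a GP with paths in $\mathcal L^2$, not necessarily centered. Square integrability of $\nu$ is part of the original setting. Tan and Mukherjee define $\mathscr K^p$ on $\mathcal L^2$, and they use $\mathbb E\|\nu\|_{\mathcal L^2}^2<\infty$ both in their Section 2 and in their proof.

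### 2.1 Characterizing the Sample Paths

Membership of a path in $\mathcal H_\kappa$ is governed by the random variable

$$
S:=\sum_i\lambda_i^{2p-1}\varphi_i^2\in[0,\infty].
$$

We state the result here and prove it in Section 3.2.

**Theorem 1.** *Let $p\ge1/2$. On the event $\{S<\infty\}$, the series (4) converges in $\mathcal H_\kappa$ and at every $x\in\mathcal X$, and $\|f\|_{\mathcal H_\kappa}^2=S$. Moreover, $P(f(\cdot)\in\mathcal H_\kappa)=1$ in each of the following cases.*

*(a) $\varphi_i=\langle\nu,e_i\rangle_{\mathcal L^2}$ for a measurable process $\nu$ whose paths are almost surely in $\mathcal L^2$.*

*(b) $\sup_i\mathbb E\varphi_i^2<\infty$ and $\kappa_{2p-1}$ is of trace class.*

Either case contains the theorem of Tan and Mukherjee. Case (a) applies to every IGP. Case (b) keeps their trace condition and asks less of $\nu$. If $\nu$ has its mean in $\mathcal L^2$ and a bounded covariance operator of norm $\lambda_1'$, then

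$$
\mathbb E\varphi_i^2\le\lambda_1'+\|\mathbb E\nu\|_{\mathcal L^2}^2 .
$$

Thus (b) also covers generalized processes $\nu$ such as white noise. In both cases the conclusion concerns the function (4) itself on all of $\mathcal X$, with no passage to a version.

Two examples from Tan and Mukherjee (2018) show what is gained.

**Brownian Bridge.** For $\kappa(x,z)=\min(x,z)-xz$ and Lebesgue measure on $[0,1]$, we have $\lambda_j=(\pi j)^{-2}$. The trace condition requires $p>3/4$, while case (a) also gives the range $1/2\le p\le3/4$.

**Convolution Kernels.** Let $p=1/2$ and let $\nu$ be a centered measurable GP with covariance $\kappa$. Then $f$ has covariance $\int\kappa(x,s)\kappa(z,s)\,d\mu(s)$. This is the prior that Flaxman et al. (2016) place on $\mathcal H_\kappa$ by nuclear dominance. The trace condition fails because $\lambda_i^{2p-1}=1$ for all $i$. Case (a) applies because $\mathbb E\|\nu\|_{\mathcal L^2}^2=\tau<\infty$.

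### 2.2 A White-Noise Variant

The trace condition becomes necessary when $\nu$ is replaced by white noise. Dichotomies of this kind are well known (Driscoll, 1973; Steinwart, 2019; Karvonen, 2023). We include this one to show that the trace condition cannot be dropped from case (b). It is not used in proving Theorem 1.

**Proposition 1.** *Let $p\ge 1/2$ and let the $\varphi_i$ be independent standard normal variables. Then (4) converges in $\mathcal L^2$ almost surely. If $\kappa_{2p-1}$ is not of trace class, then almost surely no element of $\mathcal H_\kappa$ agrees $\mu$-almost everywhere with $f$.*

## 3 Theoretical Background and Proofs

We first collect what is needed about the RKHS and prove Theorem 1. We then show how to weaken assumption (2), and finally prove Proposition 1.

### 3.1 Reproducing Kernel Hilbert Spaces

The RKHS $\mathcal H_\kappa$ is the Hilbert space of functions on $\mathcal X$ in which the functions $\kappa(\cdot,x)$ span a dense subspace and

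$$
h(x)=\langle h,\kappa(\cdot,x)\rangle_{\mathcal H_\kappa},\qquad h\in\mathcal H_\kappa,\ x\in\mathcal X
$$

(Aronszajn, 1950). The Cauchy–Schwarz inequality gives

$$
h(x)^2\le\kappa(x,x)\,\|h\|_{\mathcal H_\kappa}^2. \tag{5}
$$

Hence convergence in $\mathcal H_\kappa$ implies pointwise convergence. In particular each $h\in\mathcal H_\kappa$ is measurable, being a pointwise limit of linear combinations of the $\kappa(\cdot,x)$. Integrating (5) yields

$$
\|h\|_{\mathcal L^2}^2\le\tau\,\|h\|_{\mathcal H_\kappa}^2. \tag{6}
$$

### 3.2 Proof of the Theorem

*Proof of Theorem 1.* By (6), the linear functional $h\mapsto\langle h,e_i\rangle_{\mathcal L^2}$ is bounded on $\mathcal H_\kappa$. Let $r_i\in\mathcal H_\kappa$ be its Riesz representer. The reproducing property and (3) give, for every $x$,

$$
r_i(x)=\langle\kappa(\cdot,x),r_i\rangle_{\mathcal H_\kappa}=\langle\kappa(\cdot,x),e_i\rangle_{\mathcal L^2}=\lambda_ie_i(x).
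$$

Therefore $e_i\in\mathcal H_\kappa$ and

$$
\lambda_i\langle h,e_i\rangle_{\mathcal H_\kappa}=\langle h,e_i\rangle_{\mathcal L^2},\qquad h\in\mathcal H_\kappa. \tag{7}
$$

Taking $h=e_j$ shows that the functions $u_i:=\sqrt{\lambda_i}\,e_i$ are orthonormal in $\mathcal H_\kappa$.

The series (4) is $\sum_i(\lambda_i^{p-1/2}\varphi_i)\,u_i$, and its squared coefficients sum to $S$. When $S<\infty$, it therefore converges in $\mathcal H_\kappa$ to an element of squared norm $S$. By (5) it converges to the same element at every point, so this element is $f$.

It remains to check that $S<\infty$ almost surely. In case (a), since $2p-1\ge0$, Bessel's inequality in $\mathcal L^2$ gives

$$
S\le\lambda_1^{2p-1}\sum_i\langle\nu,e_i\rangle_{\mathcal L^2}^2\le\lambda_1^{2p-1}\|\nu\|_{\mathcal L^2}^2<\infty\quad\text{almost surely.}
$$

In case (b), monotone convergence gives $\mathbb ES\le\big(\sup_i\mathbb E\varphi_i^2\big)\sum_i\lambda_i^{2p-1}<\infty$. $\qquad\blacksquare$

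The proof never asks whether the $u_i$ span $\mathcal H_\kappa$. That is what Mercer's theorem would supply, and it can fail when $\mu$ does not have full support.

### 3.3 Extension to Bounded Integral Operators

Assumption (2) entered the proof only through (6). Suppose instead that (1) defines a bounded operator on $\mathcal L^2$, as it does under either meaning of trace class, and that the $e_i$ are orthonormal and satisfy (3). Then (6) holds with the operator norm $\|\mathscr K\|$ in place of $\tau$, so Theorem 1 remains true. This inequality is known (Carmeli et al., 2006), and the following truncation proves it.

Fix $h\in\mathcal H_\kappa$ and $n\ge1$, and let $g=h\,\mathbf 1_{\{x:\,\kappa(x,x)\le n\}}$. By (5) and the finiteness of $\mu$, we have $g\in\mathcal L^2$, and the functional $v\mapsto\int vg\,d\mu$ is bounded on $\mathcal H_\kappa$. Taking $v=\kappa(\cdot,x)$ identifies its representer as $\mathscr Kg$. Taking $v=\mathscr Kg$ and then $v=h$ gives

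$$
\|\mathscr Kg\|_{\mathcal H_\kappa}^2=\langle\mathscr Kg,g\rangle_{\mathcal L^2}\le\|\mathscr K\|\,\|g\|_{\mathcal L^2}^2,
$$

$$
\|g\|_{\mathcal L^2}^2=\langle h,\mathscr Kg\rangle_{\mathcal H_\kappa}\le\|h\|_{\mathcal H_\kappa}\,\|\mathscr K\|^{1/2}\,\|g\|_{\mathcal L^2}.
$$

Thus $\|g\|_{\mathcal L^2}^2\le\|\mathscr K\|\,\|h\|_{\mathcal H_\kappa}^2$. Letting $n\to\infty$ proves the claim by monotone convergence.

### 3.4 Proof for the White-Noise Variant

*Proof of Proposition 1.* Bessel's inequality for $\kappa(\cdot,x)$ and the orthonormal system $\{u_i\}$ reads $\sum_i\lambda_ie_i(x)^2\le\kappa(x,x)$. Integrating gives $\sum_i\lambda_i\le\tau$. Hence

$$
\mathbb E\sum_i\lambda_i^{2p}\varphi_i^2\le\lambda_1^{2p-1}\tau<\infty,
$$

and (4) converges in $\mathcal L^2$ almost surely.

Suppose that its sum agrees almost everywhere with some $h\in\mathcal H_\kappa$. By (7),

$$
\langle h,u_i\rangle_{\mathcal H_\kappa}=\lambda_i^{-1/2}\langle f,e_i\rangle_{\mathcal L^2}=\lambda_i^{p-1/2}\varphi_i .
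$$

Bessel's inequality then forces $S\le\|h\|_{\mathcal H_\kappa}^2<\infty$. On the other hand, independence gives, for every $n$,

$$
\mathbb E\exp(-S)\le\prod_{i=1}^n\big(1+2\lambda_i^{2p-1}\big)^{-1/2}\le\Big(1+2\sum_{i=1}^n\lambda_i^{2p-1}\Big)^{-1/2}.
$$

If $\kappa_{2p-1}$ is not of trace class, the right side tends to zero. Then $S=\infty$ almost surely, and almost surely no such $h$ exists. $\qquad\blacksquare$

## 4 Conclusions

The sample path theorem for IGPs follows from two facts: the scaled eigenfunctions are orthonormal in $\mathcal H_\kappa$, and a function in $\mathcal L^2$ has square summable coefficients. Consequently every exponent $p\ge1/2$ yields a prior on $\mathcal H_\kappa$, whatever the decay rate of the eigenvalues, and the driving process need not be Gaussian. The trace condition on $\kappa_{2p-1}$ matters only when the driving process is too rough to have paths in $\mathcal L^2$.
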